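\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem*{assertion}{Assertion}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{Tightness and non-tightness of the reconstruction threshold of a
$4$-state model with in-block and out-block mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tree reconstruction problem asks whether the spins at a distant level of
a tree retain information about the root. For a $4$-state model with two
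blocks, the main theorem of Liu and Ning (arXiv:1906.09479) asserts that the
Kesten--Stigum bound fails to be tight on the $d$-ary tree for every $d$. We
show that this assertion is false, so that it has no proof at full strength:
for all sufficiently large $d$, the bound is tight for every symmetric
$4\times4$ transition matrix. We also prove that the assertion does hold for
$9\le d\le 24$. The other degrees are not decided here. Both proofs are short
and self-contained. They rest on Jensen's inequality, one Taylor expansion
and, for large $d$, one polynomial inequality that is verified by hand.
\end{abstract}

\noindent\textbf{Key words.} Reconstruction, Markov random fields on trees,
Kesten--Stigum bound, Convex order, Phase transition

\smallskip
\noindent\textbf{AMS subject classifications.} 60K35, 62F15, 82B20

\section{Introduction}

\subsection{The tree reconstruction problem}
Broadcasting on a tree is a basic model of information that is copied and
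corrupted at the same time. It appears in statistical physics \cite{BRZ,MM},
in noisy computation \cite{EKPS}, in phylogenetics \cite{Mossel04}, and in
community detection for the stochastic block model \cite{RSZ,MSS}.

Let $\mathbb T$ be the infinite tree with root $\rho$ in which each vertex has
$d$ children, and let $\mathbf P$ be a transition matrix on a finite set.
Given that a vertex has spin $i$, its children independently take spin $j$
with probability $P_{ij}$. We write $\sigma_\rho$ for the spin of the root,
$\sigma(n)$ for the spins at level $n$, and $\sigma^i(n)$ for $\sigma(n)$
conditioned on $\sigma_\rho=i$.

\begin{definition}
The model is \textbf{non-reconstructible} if the total variation distance
$d_{TV}(\sigma^i(n),\sigma^j(n))$ tends to $0$ for all states $i,j$.
Otherwise it is \textbf{reconstructible}.
\end{definition}

\subsection{Existing results with states other than $4$}
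Let $\lambda$ be the eigenvalue of $\mathbf P$ of second largest modulus.
The work of Kesten and Stigum \cite{KS} gives reconstruction when
$d\lambda^2>1$. This bound is called \emph{tight} for a family of channels,
at a given $d$, if no member with $d\lambda^2<1$ is reconstructible.

With two states, the bound is tight for the symmetric channel \cite{BRZ} and
for nearly symmetric channels \cite{BCMR}, but not for strongly asymmetric
ones \cite{Mossel01}. For the $q$-state Potts channel, Sly \cite{Sly} proved
non-tightness when $q\ge5$, and tightness when $q=3$ and $d$ is large. The
preprint \cite{OAI3} extends the three-state result to all degrees.

\subsection{Existing results with $4$ states}
For the $4$-state Potts channel
\[
\mathbf P_\theta=\Big(\theta\,\delta_{ij}+\frac{1-\theta}{4}\Big)_{i,j=1}^4,
\qquad -\frac13\le\theta\le1,
\]
the quadratic term of Sly's recursion vanishes. Ricci-Tersenghi, Semerjian and
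Zdeborov\'a \cite{RSZ} computed the cubic term by the cavity method and
predicted an answer that depends on the degree and on the sign of $\theta$.
Mossel, Sly and Sohn \cite[Theorems 1.12 and 1.13]{MSS} proved that the bound
is tight for large $d$, and that it is not tight in the antiferromagnetic
case below the degree $\big((18+\sqrt{275})/7\big)^2\approx24.4$. A
computer-assisted preprint of OpenAI \cite{OAI4} proves tightness for
$\theta\ge0$ and every $d\ge2$. These results concern channels that treat all
four states alike, so that the three nontrivial eigenvalues coincide.

\subsection{Motivation and main result}
Liu and Ning \cite{LN} considered the transition matrix
\begin{equation}\label{model}
\mathbf P=\left(\begin{array}{cc|cc}
p_0&p_1&p_2&p_2\\
p_1&p_0&p_2&p_2\\ \hline
p_2&p_2&\overline p_0&\overline p_1\\
p_2&p_2&\overline p_1&\overline p_0
\end{array}\right),
\end{equation}
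whose nontrivial eigenvalues are $\lambda_1=p_0-p_1$,
$\lambda_2=p_0+p_1-2p_2$ and $\lambda_3=\overline p_0-\overline p_1$, under
the hypothesis
\begin{equation}\label{hyp}
|\lambda_1|\ne|\lambda_3|,\qquad
0<|\lambda_2|<\max\{|\lambda_1|,|\lambda_3|\}.
\end{equation}
Their main theorem claims non-tightness at each degree. It does not specify
which eigenvalues are held fixed and which may be chosen, but every such
reading implies the following statement.

\begin{assertion}[Liu and Ning]
For every $d\ge2$, there is a reconstructible channel of the form
\eqref{model} that satisfies \eqref{hyp} and $d\lambda^2<1$.
\end{assertion}

This paper began as an attempt to simplify the proof of that theorem. No such
proof can be given, because the Assertion is false. We disprove it for all
large degrees and prove it in a range of small degrees.

\begin{maintheorem}
Let $\mathbf P=\mathbf P^{\mathsf T}$ be a $4\times4$ transition matrix.
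\begin{enumerate}[(a)]
\item There is an absolute constant $d_0$ such that the model is
non-reconstructible whenever $d\ge d_0$ and $d\lambda^2\le1$. In particular,
the Assertion fails at every $d\ge d_0$.
\item Let $9\le d\le24$ and $\theta=-d^{-1/2}$. The model is reconstructible
whenever $\mathbf P$ is sufficiently close to $\mathbf P_\theta$. In
particular, the conclusion of the Assertion holds at these degrees.
\end{enumerate}
\end{maintheorem}

We do not compute $d_0$, and we make no claim for $2\le d\le8$ or
$25\le d<d_0$. Remark \ref{gap} identifies the step of \cite{LN} that fails.
The closest earlier work is \cite{MSS}, which contains the Potts case of both
parts. Our proofs use no result from \cite{LN}, \cite{MSS} or \cite{OAI4}.

\subsection{Structure of the paper and proof sketch}
We follow moments of the posterior distribution of the root, as in
\cite{CCST,BCMR,Sly,MSS}. Section \ref{sec:prep} represents the posterior by a
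point of a tetrahedron. Section \ref{sec:rec} recalls its distributional
recursion and expands the effect of adding one child.

Section \ref{sec:mom} contains the two main estimates. For large $d$, suppose
that the covariance matrix of the posterior is at most $mI$. Adding
independent noise to each child's message makes its covariance a multiple of
the identity, and by Jensen's inequality this can only increase the
covariance at the parent. The differences between the eigenvalues then
disappear, and the bound improves from $m$ to $m-cm^3$ at the next level. One
estimate covers all $0<m\le1$, so no separate normal approximation is needed.
For $9\le d\le24$ the cubic term is a gain, which can pay for a small change
of the channel. Section \ref{sec:proof} completes the two inductions.

Several ingredients come from earlier work. The coordinates and invariant
polynomials below appear in \cite{OAI4}. So does the idea of obtaining a cubic
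loss, child by child, from the positive mean of an auxiliary polynomial whose
lowest term is a multiple of $xyz$; our polynomial and our inequality are
different. The cubic coefficient in Lemma \ref{gain} is that of
\cite{RSZ,MSS}. Comparison in the convex order is Blackwell's comparison of
experiments \cite{Blackwell}, applied to trees in, for instance,
\cite{EKPS,GRP}. The end of Lemma \ref{loss} uses Lindeberg's replacement
method.

\section{Preparation}\label{sec:prep}

\subsection{Notations}
Represent the four states by
\[
e_1=(1,1,1),\quad e_2=(1,-1,-1),\quad e_3=(-1,1,-1),\quad e_4=(-1,-1,1).
\]
Then $\sum_ie_i=0$, $\frac14\sum_ie_ie_i^{\mathsf T}=I$ and
$1+e_i\cdot e_j=4\delta_{ij}$. Their convex hull is the tetrahedron
\[
\Delta=\{v\in\RR^3:\ 1+v\cdot e_i\ge0\text{ for all }i\},
\]
which contains the ball $|v|\le1/\sqrt3$. A point $v\in\Delta$ is the mean of
exactly one distribution on the $e_i$, namely the one with weights
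$(1+v\cdot e_i)/4$.

Define a linear map $\Lambda$ by $\Lambda e_j=\sum_iP_{ij}e_i$. This is
consistent with $\sum_je_j=0$, and $\Lambda\Delta\subseteq\Delta$. We have
$P_{ij}=\frac14(1+e_i\cdot\Lambda e_j)$, so $\Lambda$ is symmetric and its
eigenvalues are the three nontrivial eigenvalues of $\mathbf P$. Thus
$\|\Lambda\|=|\lambda|$. The channel $\mathbf P_\theta$ corresponds to
$\Lambda=\theta I$.

For $v=(x,y,z)$, put
\[
A=x^2+y^2+z^2,\qquad T=xyz,\qquad B=x^2y^2+y^2z^2+z^2x^2,\qquad K=12T-A^2 .
\]
Throughout, a \emph{law} is a finitely supported probability measure on
$\Delta$ \emph{with mean zero}. For a law $\alpha$, we write $\alpha(f)$ for
the mean of $f$, $S_\alpha$ for the covariance matrix, and $N\alpha$ for the
image of $\alpha$ under $v\mapsto Nv$, where $N$ is a matrix or a scalar.
Symmetric matrices are compared as quadratic forms. We also set
\[
M(\alpha)=\sum_{i+j+k\in\{3,4\}}\big|\alpha(x^iy^jz^k)\big| .
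\]
Note that $\alpha(A^2)\le2M(\alpha)$ and $M(\alpha)=O(\alpha(A))$.

Let $G$ be the group of the $24$ orthogonal maps that permute the $e_i$. It is
generated by permutations of the coordinates and changes of two signs. A law
is \emph{invariant} if $G$ preserves it. In that case $T$ is the only cubic
monomial whose mean can be nonzero, and
\begin{equation}\label{inv}
S_\alpha=\tfrac13\alpha(A)I,\qquad
M(\alpha)=O\big(|\alpha(T)|+\alpha(A^2)\big).
\end{equation}

\subsection{Preliminary analyses}
Define
\[
J=J(v)=\begin{pmatrix}0&z&y\\ z&0&x\\ y&x&0\end{pmatrix},\qquad
C=I+J-vv^{\mathsf T},\qquad
\LL f=\tfrac12\tr\big(C^2\nabla^2f\big).
\]
The operator $\LL$ will describe the effect of one weakly informative child.

\begin{lemma}\label{identities}
We have
\begin{align*}
\LL A&=3-K,\\
\LL T&=2A-3T-4B+3AT,\\
\LL(A^2)&=10A+48T-8A^2+16B-72AT+6A^3 .
\end{align*}
\end{lemma}

\begin{proof}
Directly, $\tr J=0$, $\tr J^2=2A$, $\tr J^3=v^{\mathsf T}Jv=6T$ and
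$|Jv|^2=4B$. Since
$C^2=I+2J+J^2+(A-2)vv^{\mathsf T}-Jvv^{\mathsf T}-vv^{\mathsf T}J$, we obtain
\begin{align*}
\tr C^2&=3-12T+A^2,\\
\tr(C^2J)&=4A-6T-8B+6AT,\\
v^{\mathsf T}C^2v&=A(1-A)^2+12T(1-A)+4B .
\end{align*}
Now use $\nabla^2A=2I$, $\nabla^2T=J$ and
$\nabla^2(A^2)=4AI+8vv^{\mathsf T}$.
\end{proof}

The polynomial $K$ takes both signs on $\Delta$. The next inequality will
force its mean to become positive as children are added.

\begin{lemma}\label{poly}
On $\Delta$ we have $K\le4A$ and $\LL K+7K\ge A/2$.
\end{lemma}

\begin{proof}
As $A\le3$, we have $|T|\le(A/3)^{3/2}\le A/3$, which gives the first bound.
For the second, consider
\[
\prod_{i=1}^4(r+v\cdot e_i)=r^4-2Ar^2+8Tr+A^2-4B .
\]
All four factors are nonnegative at $r=1$. Hence so are the product and its
derivative in $r$, that is,
\begin{equation}\label{constraints}
2T-B\ge-\tfrac14(1-A)^2,\qquad 2T\ge A-1 .
\end{equation}
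By Lemma \ref{identities},
\[
H:=\LL K+7K=14A+A^2-6A^3+108AT-64B .
\]
If $54A\le64$, write the last two terms as $54A(2T-B)-(64-54A)B$. Then
\eqref{constraints} and $B\le A^2/3$ give
\[
H\ge A\Big(\frac12+\frac{20}3A-\frac32A^2\Big)\ge\frac A2 .
\]
If $54A>64$, write them as $64(2T-B)+(54A-64)\,2T$. With $u=A-1\in[0,2]$,
the bounds \eqref{constraints} give
\[
H\ge9-12u+21u^2-6u^3\ge9-12u+9u^2\ge5\ge\frac A2 .\qedhere
\]
\end{proof}

\subsection{An equivalent condition for non-reconstruction}
Take $\sigma_\rho$ uniform, and let $\nu_n$ be the law of
$V_n=\EE[e_{\sigma_\rho}\mid\sigma(n)]$. In particular, $\nu_0$ is uniform on
the $e_i$. By Bayes' rule,
\begin{equation}\label{bayes}
\PP(\sigma(n)=\tau\mid\sigma_\rho=i)
=\PP(\sigma(n)=\tau)\,\big(1+V_n(\tau)\cdot e_i\big).
\end{equation}

\begin{lemma}\label{equiv}
The model is non-reconstructible if and only if $\nu_n(A)\to0$.
\end{lemma}

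\begin{proof}
By \eqref{bayes},
$d_{TV}(\sigma^i(n),\sigma^j(n))=\frac12\EE|V_n\cdot(e_i-e_j)|$. The vectors
$e_i-e_j$ span $\RR^3$, and $V_n$ is bounded.
\end{proof}

\section{Recursive formulas}\label{sec:rec}

\subsection{Distributional recursion}
We recall the standard recursion (see \cite{MM}) in our coordinates. For
$v,w\in\Delta$, multiplying out gives
\begin{equation}\label{star}
(1+v\cdot e_i)(1+w\cdot e_i)=(1+v\cdot w)\big(1+(v\star w)\cdot e_i\big),
\qquad v\star w=v+\frac{C(v)w}{1+v\cdot w}.
\end{equation}
Here $1+v\cdot w\ge0$ is the average of the left side over $i$. When it is
positive, $v\star w=w\star v\in\Delta$. For laws $\alpha,\beta$, define
\begin{equation}\label{product}
(\beta\star\alpha)(f)=\iint F(v,w)\,\beta(dv)\,\alpha(dw),\qquad
F(v,w)=(1+v\cdot w)f(v\star w),
\end{equation}
with $F=0$ when $1+v\cdot w=0$.

A law $\alpha$ describes an observation of a uniform state which, in state
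$i$, equals $w$ with probability $\alpha(\{w\})(1+w\cdot e_i)$. By
\eqref{star}, $\beta\star\alpha$ is the law of the posterior mean given two
conditionally independent observations of this kind. Therefore $\star$ is a
commutative and associative operation on laws, with unit $\delta_0$. It
preserves invariance.

\begin{lemma}\label{recursion}
For every $n\ge0$, we have $\nu_{n+1}=(\Lambda\nu_n)^{\star d}$.
\end{lemma}

\begin{proof}
The $d$ subtrees are independent given $\sigma_\rho=i$. By \eqref{bayes}, each
of them shows $\tau$ at its level $n$ with probability
\[
\PP(\sigma(n)=\tau)\sum_jP_{ij}\big(1+V_n(\tau)\cdot e_j\big)
=\PP(\sigma(n)=\tau)\big(1+\Lambda V_n(\tau)\cdot e_i\big).\qedhere
\]
\end{proof}

Write $\alpha\preceq\beta$ if $\alpha(f)\le\beta(f)$ for every continuous
convex $f$ on $\Delta$. This implies $S_\alpha\le S_\beta$, and it is
preserved by linear maps of $\Delta$ into itself. Every law satisfies
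$\alpha\preceq\nu_0$, because $f(v)\le\frac14\sum_i(1+v\cdot e_i)f(e_i)$ for
convex $f$.

\begin{lemma}\label{monotone}
If $\alpha\preceq\beta$, then $\alpha^{\star d}\preceq\beta^{\star d}$.
\end{lemma}

\begin{proof}
Let $f$ be continuous and convex. Its perspective $(r,u)\mapsto rf(u/r)$ is
continuous and convex on the cone $\{r\ge0,\ u\in r\Delta\}$, with value $0$
at the apex. Both $1+v\cdot w$ and $(1+v\cdot w)(v\star w)$ are affine in $w$,
so $F(v,\cdot)$ is continuous and convex. By \eqref{product}, we may thus
replace the factors $\alpha$ by $\beta$ one at a time.
\end{proof}

\subsection{Main expansion}
For a law $\alpha$ and a smooth function $g$, put
\[
\LL_\alpha g=\tfrac12\tr\big(CS_\alpha C\,\nabla^2g\big),\qquad
D_\alpha g=g(0)+\tfrac12\tr\big(S_\alpha\nabla^2g(0)\big),\qquad
R_\alpha g=\alpha(g)-D_\alpha g .
\]
If $S_\alpha=tI$, then $\LL_\alpha=t\LL$. If $g$ is a polynomial, then
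$R_\alpha g$ is the mean of its terms of degree at least three. For general
$g$, Taylor's formula with a remainder of order four gives
\begin{equation}\label{taylor}
R_\alpha g=O\big(M(\alpha)\,\|g\|_{C^4(\Delta)}\big).
\end{equation}

\begin{lemma}\label{expansion}
For all laws $\alpha,\beta$ and every polynomial $f$,
\begin{equation}\label{fine}
(\beta\star\alpha)(f)=\beta(f+\LL_\alpha f)+R_\alpha(f+\LL_\beta f)
+O\big(M(\alpha)M(\beta)\big).
\end{equation}
Consequently,
\begin{equation}\label{coarse}
(\beta\star\alpha)(f)=\beta(f+\LL_\alpha f)+
\begin{cases}
O(M(\alpha))&\text{in general},\\
O(M(\alpha)\,\beta(A))&\text{if }\deg f\le2 .
\end{cases}
\end{equation}
The implied constants depend only on $f$.
\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-\frac34]$ and to $1$
on $[-\frac12,\infty)$. Then $\widetilde F(v,w)=\chi(v\cdot w)F(v,w)$ is
smooth and symmetric in $v,w$. The function $F$ is bounded on $\Delta^2$, and
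it differs from $\widetilde F$ only where $|v||w|\ge\frac12$. Hence
$F-\widetilde F=O(|v|^4|w|^4)$, and replacing $F$ by $\widetilde F$ in
\eqref{product} costs $O(M(\alpha)M(\beta))$.

For $w$ near $0$, formula \eqref{star} gives
\[
\widetilde F(v,w)=(1+v\cdot w)f(v)+\nabla f(v)\cdot Cw
+\tfrac12(Cw)^{\mathsf T}\nabla^2f(v)\,Cw+O(|w|^3).
\]
Thus $D_\alpha\widetilde F(v,\cdot)=(f+\LL_\alpha f)(v)$, and by symmetry
$D_\beta\widetilde F(\cdot,w)=(f+\LL_\beta f)(w)$. Apply the identity
\[
\beta\otimes\alpha=\beta\otimes D_\alpha+D_\beta\otimes R_\alpha
+R_\beta\otimes R_\alpha
\]
to $\widetilde F$. The first two terms are the main terms of \eqref{fine}. The
last is $O(M(\alpha)M(\beta))$, by \eqref{taylor} in each variable.

Finally, $M(\beta)$ and the coefficients of $\LL_\beta f$ are $O(\beta(A))$.
Also $R_\alpha f=O(M(\alpha))$, and $R_\alpha f=0$ if $\deg f\le2$. This
proves \eqref{coarse}.
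\end{proof}

\section{Moment analysis}\label{sec:mom}

\subsection{Large degrees}\label{sec:large}
In this subsection all implied constants are absolute, and $d$ exceeds a
sufficiently large absolute constant. Given $0<m\le1$, put
\[
t=m/d,\qquad \eta=m^2d^{-5/4}=tm\,d^{-1/4}.
\]
Call a law $\alpha$ \emph{$m$-weak} if $S_\alpha\le tI$ and
$M(\alpha)\le\eta$.

\begin{lemma}\label{apriori}
If $\pi$ is a $\star$-product of at most $d$ laws that are $m$-weak, then
$\pi(A)=O(m)$ and $M(\pi)=O(m^2)$.
\end{lemma}

\begin{proof}
Start from $\delta_0$ and add the factors $\alpha$ one at a time, using
\eqref{coarse}. The coefficients of $\LL_\alpha f$ are $O(t)$. So each factor
changes the mean of $A$ by $O(t+\eta)=O(t)$, which proves the first bound.

If $f$ is a monomial of degree $3$ or $4$, then $\LL_\alpha f$ has no constant
term. Its linear terms have mean zero under any law, and its other terms are
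$O(tA)$. By the first bound, each factor changes the mean of $f$ by
$O(tm+\eta)=O(m^2/d)$.
\end{proof}

The following lemma is the central estimate for part (a).

\begin{lemma}\label{loss}
Let $c=e^{-16}/30$. If $\alpha$ is $m$-weak and $S_\alpha=tI$, then
$S_{\alpha^{\star d}}\le(m-cm^3)I$.
\end{lemma}

\begin{proof}
We first bound the trace. Put $a_k=\alpha^{\star k}(A)$ and
$b_k=\alpha^{\star k}(K)$, so that $a_0=b_0=0$. For $k<d$, formula
\eqref{coarse} and Lemmas \ref{identities}, \ref{poly} and \ref{apriori} give
\begin{align}
a_{k+1}&=a_k+t(3-b_k)+O(m\eta),\label{ak}\\
b_{k+1}&\ge(1-7t)b_k+\tfrac12ta_k-O(\eta).\label{bk}
\end{align}
For large $d$ we have $(1-7t)^j\ge e^{-8}$ for $0\le j\le d$. Since
$b_k\le4a_k$, formula \eqref{ak} gives $a_{k+1}\ge(1-7t)a_k+2t$, and hence
$a_k\ge2e^{-8}kt$. Inserting this in \eqref{bk} and iterating, we get
\[
b_k\ge e^{-16}\binom k2t^2-O(d\eta).
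\]
Now sum \eqref{ak} over $k<d$. As $dm\eta=m^3d^{-1/4}$,
\begin{equation}\label{trace}
a_d\le3m-e^{-16}\binom d3t^3+O(dm\eta)
\le3m-\frac{e^{-16}}7m^3+O(m^3d^{-1/4}).
\end{equation}

It remains to see that the covariance is nearly scalar. Let $\beta$ be uniform
on $\{\pm\sqrt t\}^3$. It is an invariant law with $S_\beta=tI$ and
$M(\beta)=6t^2\le\eta$, so it is $m$-weak and $\LL_\beta=\LL_\alpha$. Let $f$
be a quadratic monomial and $\pi=\alpha^{\star k}\star\beta^{\star(d-1-k)}$.
By \eqref{coarse} and Lemma \ref{apriori},
\[
(\pi\star\alpha)(f)-(\pi\star\beta)(f)=O(m\eta).
\]
Summing over $0\le k<d$ gives
$S_{\alpha^{\star d}}-S_{\beta^{\star d}}=O(m^3d^{-1/4})$. The matrix
$S_{\beta^{\star d}}$ is scalar by \eqref{inv}. Therefore
$S_{\alpha^{\star d}}=\frac13a_dI+O(m^3d^{-1/4})$, and \eqref{trace} proves
the lemma for large $d$.
\end{proof}

\subsection{Degrees from $9$ to $24$}
Now let $9\le d\le24$ and $\theta=-d^{-1/2}$. Since $|\theta|\le\frac13$, we
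have $\theta\Delta\subseteq\Delta$. Let $\mathcal F_m$ be the set of invariant
laws $\nu$ such that
\[
\nu(A)=m,\qquad
\Big|\nu(T)-\frac{1+\theta}3m^2\Big|\le m^{5/2},\qquad
\Big|\nu(A^2)-\frac53m^2\Big|\le m^{5/2}.
\]

\begin{lemma}\label{gain}
There exist $m>0$ and $s_0\in(0,1)$ such that $\mathcal F_m$ is nonempty and
the following holds. If $\nu\in\mathcal F_m$ and $\pi=(\theta\nu)^{\star d}$,
then $s\pi\in\mathcal F_m$ for some $s\in(0,s_0]$.
\end{lemma}

\begin{proof}
Let $m$ be small and $r=\sqrt{5m}/3$. Multiply a uniformly chosen $e_i$ by an
independent scalar that equals $\pm r$ with probabilities
$\frac3{10}\pm\frac{(1+\theta)m^2}{6r^3}$, and $0$ otherwise. The means of
$A,T,A^2$ are then exactly $m,\frac{1+\theta}3m^2,\frac53m^2$. So
$\mathcal F_m$ is nonempty.

Suppose that $\beta,\gamma$ are invariant, with $\beta(A),\gamma(A)=O(m)$ and
$M(\beta),M(\gamma)=O(m^2)$. By \eqref{inv}, \eqref{fine} and Lemma
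\ref{identities},
\begin{align}
(\beta\star\gamma)(A)&=\beta(A)+\gamma(A)
-\tfrac13\big[\gamma(A)\beta(K)+\beta(A)\gamma(K)\big]+O(m^4),\label{pA}\\
(\beta\star\gamma)(T)&=\beta(T)+\gamma(T)
+\tfrac23\beta(A)\gamma(A)+O(m^3),\label{pT}\\
(\beta\star\gamma)(A^2)&=\beta(A^2)+\gamma(A^2)
+\tfrac{10}3\beta(A)\gamma(A)+O(m^3).\label{pQ}
\end{align}
By \eqref{inv}, the law $\beta\star\gamma$ satisfies the same assumptions. We
may therefore iterate these formulas $d\le24$ times, with $\gamma=\theta\nu$.
All errors are uniform over $\nu\in\mathcal F_m$.

Put $a=\gamma(A)=m/d$. For $k\le d$, we obtain
\[
\gamma^{\star k}(A)=ka+O(m^3),\qquad
\gamma^{\star k}(K)=k\gamma(K)+\frac{14}3\binom k2a^2+O(m^3),
\]
where
\[
\gamma(K)=12\theta^3\nu(T)-\theta^4\nu(A^2)
=\Big(\frac73-4\sqrt d\Big)a^2+O(m^{5/2}).
\]
Summing \eqref{pA} gives
\[
\pi(A)=m-\frac23\binom d2a\,\gamma(K)-\frac{14}9\binom d3a^3+O(m^4)
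=m+c_dm^3+O(m^{7/2}),
\]
with
\[
c_d=\frac{d-1}{27d^2}\big(36\sqrt d-7d-7\big).
\]
The last factor is concave in $d$. It is positive at $d=9$, and also at $d=24$
because $36^2\cdot24>175^2$. Hence $c_d>0$.

Similarly, summing \eqref{pT} and \eqref{pQ} and using $d\theta^2=1$ gives
\[
\pi(T)=\theta\,\nu(T)+\frac{1-\theta^2}3m^2+O(m^3),\qquad
\pi(A^2)=\theta^2\nu(A^2)+\frac{5(1-\theta^2)}3m^2+O(m^3).
\]
These differ from $\frac{1+\theta}3m^2$ and $\frac53m^2$, respectively, by at
most $\frac13m^{5/2}+O(m^3)$. Take
\[
s=\big(m/\pi(A)\big)^{1/2}=1-\tfrac12c_dm^2+O(m^{5/2}).
\]
Scaling by $s$ makes the mean of $A$ equal to $m$, and changes the means of
$T$ and $A^2$ by $O(m^4)$. For small $m$, it follows that
$s\pi\in\mathcal F_m$ and $s\le s_0:=1-\frac14c_dm^2$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

\begin{proof}[Proof of part (a)]
We keep the conventions of Section \ref{sec:large}. Let $m_0=1$ and
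$m_{n+1}=m_n-cm_n^3$. Then $m_n$ decreases to $0$ and $m_{n+1}\ge m_n/2$. By
Lemma \ref{equiv}, it is enough to prove that
\begin{equation}\label{induction}
S_{\nu_n}\le m_nI\qquad\text{and}\qquad M(\nu_n)\le d^{1/8}m_n^2
\end{equation}
for every $n$. For $n=0$ this holds for large $d$, since $S_{\nu_0}=I$ and
$M(\nu_0)=7$.

Assume \eqref{induction}, and put $m=m_n$ and $\gamma=\Lambda\nu_n$. As
$\|\Lambda\|\le d^{-1/2}$,
\[
S_\gamma\le tI,\qquad
M(\gamma)=O\big(d^{-3/2}M(\nu_n)\big)=O(\eta\,d^{-1/8}).
\]
So $\gamma$ is $m$-weak. Lemmas \ref{recursion} and \ref{apriori} give
$M(\nu_{n+1})=O(m^2)$, which is at most $d^{1/8}m_{n+1}^2$ for large $d$.

To bound the covariance, let $W$ have law $\gamma$, let $\xi$ be independent
and uniform on $\{\pm1\}^3$, and let $\alpha$ be the distribution of
\[
W+(tI-S_\gamma)^{1/2}\xi .
\]
This vector has mean zero and length at most $2\sqrt{3/d}$, so it lies in
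$\Delta$ when $d\ge36$. Thus $\alpha$ is a law with $S_\alpha=tI$. Its third
moments equal those of $\gamma$, and
\[
\alpha(A^2)\le8\big(\gamma(A^2)+9t^2\big)=O(\eta\,d^{-1/8}).
\]
Hence $\alpha$ is $m$-weak. By Jensen's inequality $\gamma\preceq\alpha$, and
Lemmas \ref{monotone} and \ref{loss} give
\[
S_{\nu_{n+1}}=S_{\gamma^{\star d}}\le S_{\alpha^{\star d}}\le m_{n+1}I .
\]
This proves \eqref{induction}. None of the lower bounds imposed on $d$ depends
on $n$, $m$ or $\mathbf P$, so $d_0$ is absolute. Every matrix \eqref{model}
is symmetric, so the Assertion fails for $d\ge d_0$.
\end{proof}

\begin{proof}[Proof of part (b)]
Fix $m$ and $s_0$ as in Lemma \ref{gain}. The set $s_0\Delta$ lies in the
interior of $\Delta$. So if $\mathbf P$ is close enough to $\mathbf P_\theta$,
then $\Lambda$ is invertible and $\theta s_0\Lambda^{-1}$ maps $\Delta$ into
itself. The same is then true of $N=\theta s\Lambda^{-1}$ for $0<s\le s_0$.

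The matrix $Q_{ij}=\frac14(1+e_i\cdot Ne_j)$ is doubly stochastic, and
$Ne_j=\sum_iQ_{ij}e_i$. By Birkhoff's theorem, $Q$ is a convex combination of
permutation matrices. Therefore $N$ is a convex combination of elements of
$G$, and Jensen's inequality gives $N\pi\preceq\pi$ for every invariant law
$\pi$. Applying $\Lambda$, we obtain
\begin{equation}\label{compare}
\theta s\pi\preceq\Lambda\pi\qquad
\text{for all invariant $\pi$ and all $0<s\le s_0$.}
\end{equation}

We claim that for every $n$ there are an invariant law $\pi_n\preceq\nu_n$ and
a number $s_n\in(0,s_0]$ with $s_n\pi_n\in\mathcal F_m$. For $n=0$, take any
pair $\pi,s$ supplied by Lemma \ref{gain}, and recall that $\nu_0$ dominates
every law. Given $\pi_n$ and $s_n$, put
$\pi_{n+1}=(\theta s_n\pi_n)^{\star d}$. Lemma \ref{gain} supplies $s_{n+1}$,
while \eqref{compare} and Lemma \ref{monotone} give
\[
\pi_{n+1}\preceq(\Lambda\pi_n)^{\star d}\preceq(\Lambda\nu_n)^{\star d}
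=\nu_{n+1}.
\]
This proves the claim. Hence $\nu_n(A)\ge\pi_n(A)\ge m$ for all $n$, and the
model is reconstructible by Lemma \ref{equiv}.

Finally, for small $\delta>0$ let $\lambda_1=(1-\delta)\theta$ and
$\lambda_2=\lambda_3=(1-2\delta)\theta$. These are the nontrivial eigenvalues
of the matrix \eqref{model} with
\[
p_0,p_1=\frac{1+\lambda_2\pm2\lambda_1}4,\qquad
\overline p_0,\overline p_1=\frac{1+\lambda_2\pm2\lambda_3}4,\qquad
p_2=\frac{1-\lambda_2}4 .
\]
Its entries are positive, since $|\lambda_i|<\frac13$. It satisfies
\eqref{hyp} and $d\lambda^2=(1-\delta)^2<1$. It tends to $\mathbf P_\theta$ as
$\delta\to0$, so it is reconstructible for small $\delta$.
\end{proof}

\begin{remark}\label{gap}
We indicate where the argument of \cite[Section 5]{LN} breaks down, in the
notation of that paper. Its final induction requires
\[
d\lambda_2^2+\frac{d(d-1)}2\lambda_1^4\,\varepsilon>1,\qquad
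\varepsilon=\big(x_0\gamma^N/10\big)^2 .
\]
This is arranged by treating $\varepsilon$ as a function of $d$ alone and
taking $d\lambda_2^2$ close to $1$. However, $N$ was chosen after $\lambda_2$.
It depends on $\kappa=\big((1+d\lambda_2^2)/(2d\lambda_2^2)\big)^{1/2}$, which
tends to the excluded value $1$ as $d\lambda_2^2\to1$. So $\varepsilon$
depends on $\lambda_2$, and the choice is circular. In fact, the recursions of
\cite{LN} themselves give the quadratic term of $x_{n+1}+\overline x_{n+1}$ as
\[
-d(d-1)\Big[\big(\lambda_1^2\mathcal X_n-2\lambda_2^2\mathcal Z_n\big)^2
+\big(\lambda_3^2\overline{\mathcal X}_n-2\lambda_2^2\mathcal Z_n\big)^2\Big],
\]
which is never positive.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Blackwell} D.~Blackwell, \emph{Equivalent comparisons of
experiments}, Ann. Math. Statist., 24 (1953), pp.~265--272.

\bibitem{BRZ} P.~M. Bleher, J.~Ruiz, and V.~A. Zagrebnov, \emph{On the purity
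of the limiting Gibbs state for the Ising model on the Bethe lattice},
J. Stat. Phys., 79 (1995), pp.~473--482.

\bibitem{BCMR} C.~Borgs, J.~Chayes, E.~Mossel, and S.~Roch, \emph{The
Kesten--Stigum reconstruction bound is tight for roughly symmetric binary
channels}, in Proc. 47th IEEE FOCS, 2006; arXiv:math/0604366.

\bibitem{CCST} J.~T. Chayes, L.~Chayes, J.~P. Sethna, and D.~J. Thouless,
\emph{A mean field spin glass with short-range interactions}, Comm. Math.
Phys., 106 (1986), pp.~41--89.

\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman,
\emph{Broadcasting on trees and the Ising model}, Ann. Appl. Probab., 10
(2000), pp.~410--433.

\bibitem{GRP} Y.~Gu, H.~Roozbehani, and Y.~Polyanskiy, \emph{Broadcasting on
trees near criticality}, arXiv:2005.07801, 2020.

\bibitem{KS} H.~Kesten and B.~P. Stigum, \emph{Additional limit theorems for
indecomposable multidimensional Galton--Watson processes}, Ann. Math.
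Statist., 37 (1966), pp.~1463--1481.

\bibitem{LN} W.~Liu and N.~Ning, \emph{The non-tightness of the reconstruction
threshold of a $4$ states symmetric model with different in-block and
out-block mutations}, arXiv:1906.09479, 2019.

\bibitem{MM} M.~M\'ezard and A.~Montanari, \emph{Reconstruction on trees and
spin glass transition}, J. Stat. Phys., 124 (2006), pp.~1317--1350.

\bibitem{Mossel01} E.~Mossel, \emph{Reconstruction on trees: beating the
second eigenvalue}, Ann. Appl. Probab., 11 (2001), pp.~285--300.

\bibitem{Mossel04} E.~Mossel, \emph{Phase transitions in phylogeny}, Trans.
Amer. Math. Soc., 356 (2004), pp.~2379--2404.

\bibitem{MSS} E.~Mossel, A.~Sly, and Y.~Sohn, \emph{Exact phase transitions
for stochastic block models and reconstruction on trees}, Ann. Probab. (2025).
Theorem numbers refer to arXiv:2212.03362, December 2022.

\bibitem{OAI3} OpenAI, \emph{The exact reconstruction threshold for the
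three-state symmetric channel}, preprint, September 2026,
\texttt{github.com/openai/math}.

\bibitem{OAI4} OpenAI, \emph{The reconstruction threshold for the
ferromagnetic four-state Potts model}, preprint, October 2026,
\texttt{github.com/openai/math}.

\bibitem{RSZ} F.~Ricci-Tersenghi, G.~Semerjian, and L.~Zdeborov\'a,
\emph{Typology of phase transitions in Bayesian inference problems}, Phys.
Rev. E, 99 (2019), 042109.

\bibitem{Sly} A.~Sly, \emph{Reconstruction for the Potts model}, Ann. Probab.,
39 (2011), pp.~1365--1406.

\end{thebibliography}
\end{document}
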